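# The Price of Cosine Similarity in SimCLR Pre-Training of Two-Layer Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Cao (2024) proved that, on a signal-noise image model, $\tilde O(\mathrm{SNR}^{-2})$ unlabeled samples and polylogarithmically many labels suffice for a two-layer $\mathrm{ReLU}^q$ network pre-trained by SimCLR. Their loss compares embeddings by inner products, whereas SimCLR as originally defined uses cosines. We show that their guarantee does not extend to the cosine loss, and we find the threshold that replaces it. With $n$ labeled samples, $n_0\ge n$ unlabeled samples and small gradient steps, the transition between vanishing and trivial test loss occurs at $n\,n_0^{(q-2)/2}\,\mathrm{SNR}^q=\tilde\Theta(1)$. For $q=3$ and few labels, this raises the unlabeled sample size from $\mathrm{SNR}^{-2}$ to $\mathrm{SNR}^{-6}$. The lower bound holds however long either stage is run, and it extends to bounded scale-invariant pre-training objectives. One very large gradient step escapes it.

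## 1 Introduction

Contrastive pre-training uses unlabeled data to reduce the number of labels needed later. In SimCLR (Chen et al., 2020), an encoder is trained so that two views of one image have embeddings with high cosine similarity. The encoder is then fine-tuned on a labeled sample.

Zhang and Cao (2024) analyzed both stages for a two-layer convolutional neural network (CNN) with activation $\max\{0,z\}^q$, $q>2$. On their data model, training from scratch needs about $\mathrm{SNR}^{-q}$ labels, where SNR is the signal-to-noise ratio (Cao et al., 2022). They showed that after pre-training on $\tilde O(\mathrm{SNR}^{-2})$ unlabeled samples, $\tilde O(1)$ labels suffice. The reason is that pre-training acts as a power method and amplifies the signal exponentially. They suggested that this connection should hold more generally.

Their similarity score is an unnormalized inner product, so the first generalization to ask for is the cosine score of SimCLR itself. We show that this changes the sample complexity by a polynomial factor. Under a normalized loss, the signal component of the filters grows essentially by taking norm from the other directions spanned by the training data. There are only $O(n_0)$ such directions, so the amplification is at most of order $\sqrt{n_0}$.

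Our contributions are the following.

- **A lower bound.** If $n\,n_0^{(q-2)/2}\mathrm{SNR}^q$ is polylogarithmically small, fine-tuning drives the training loss to zero, but the test loss is at least $\log 2-o(1)$ at every iteration. Up to a factor depending on the width, this holds for every bounded scale-invariant objective.
- **A matching upper bound.** Cosine SimCLR attains amplification $\tilde\Omega(\sqrt{n_0})$, so the threshold is sharp up to logarithms. The proof follows the dynamics past the power-method phase, into a phase where the signal grows like $t^{1/4}$.
- **A separation between step sizes.** One very large step on the same loss restores the sample size $\tilde O(\mathrm{SNR}^{-2})$. The lower bound therefore needs a restriction on step sizes.

**Notation.** The exponent $q>2$ and the temperature $\tau>0$ are fixed. The positive constants $c,C$, and those in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, depend only on them and, where it appears, on the constant $\Delta$. A tilde hides logarithmic factors. We write $z_+=\max\{0,z\}$, and $\|\cdot\|$ for the Euclidean or operator norm. "With high probability" means with probability $1-O(d^{-2})$.

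## 2 Related Work

**Self-supervised Learning.** The closest work is Zhang and Cao (2024), whose data model, augmentation and networks we keep. Wen and Li (2021), Ji et al. (2021) and Bansal et al. (2024) study which features contrastive learning recovers. Tinati and Tu (2026) give asymptotics for pre-training followed by linear regression. Bao (2023) and Calder and Lee (2025) study the dynamics of normalized losses. These works do not determine the sample complexity of cosine SimCLR followed by nonlinear fine-tuning.

It is well known that the gradient of a scale-invariant loss is orthogonal to the weights (Arora et al., 2019). Tian (2022) uses the resulting conservation of norm in contrastive learning, and Draganov et al. (2024) show that discrete steps enlarge embeddings and slow down optimization. We apply this identity on the span of the data to obtain a sample-size lower bound. The use of one large step for feature learning appears in Ba et al. (2022).

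**Feature Learning Theory of Neural Networks.** Cao et al. (2022) introduced the signal-noise decomposition that we use, and Kou et al. (2023) extended it to ReLU networks. The harmful overfitting theorem of Cao et al. exhibits one iterate with large test loss and assumes $\sigma_0\sigma_p\sqrt d=\tilde\Omega(n/\sqrt d)$. We need a statement about all iterates and much smaller initializations, and we prove one for width $\tilde\Omega(n)$. Our comparison of growth rates follows the tensor power argument of Allen-Zhu and Li (2020). Our label-independent auxiliary trajectory is in the spirit of the random-sign sequences of Chen et al. (2019).

## 3 Problem Setting

### 3.1 The data model

**Definition 3.1** (Cao et al., 2022). Fix $\mu\in\mathbb R^d\setminus\{0\}$. A sample $(\mathbf x,y)\sim\mathcal D$ has a uniform label $y\in\{\pm1\}$ and two patches $\mathbf x^{(1)},\mathbf x^{(2)}$. One patch equals $y\mu$. The other is an independent noise vector $\xi\sim N(0,\sigma_p^2(I-\mu\mu^\top/\|\mu\|^2))$. We put $\mathrm{SNR}=\|\mu\|/(\sigma_p\sqrt d)$.

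### 3.2 Self-supervised pre-training with cosine similarity

We draw $n_0$ samples and hide their labels. As in Zhang and Cao (2024), each receives one augmented view, an independent draw from the same class. Let $\mathcal V$ be the set of $2n_0$ views, and let $\tilde v$ be the partner of $v$.

The encoder has $2m$ filters, the rows of $W\in\mathbb R^{2m\times d}$, and sums over patches. It maps view $v$ to $W(y_v\mu+\xi_v)$. Let $c_{vv'}$ be the cosine of the angle between the embeddings of $v$ and $v'$. The loss is

$$
L(W)=\frac1{|\mathcal A|}\sum_{v\in\mathcal A}\log\Big(1+\sum_{v'\in\mathcal A\setminus\{v,\tilde v\}}e^{(c_{vv'}-c_{v\tilde v})/\tau}\Big).\tag{1}
$$

Our results cover two choices of $\mathcal A$. If $\mathcal A$ is the set of original samples, (1) is the loss of Zhang and Cao with cosines in place of inner products. If $\mathcal A=\mathcal V$, it is the loss of Chen et al. (2020).

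The entries of $W_0$ are independent $N(0,\sigma_0^2)$, and $W_{t+1}=W_t-\alpha_t\nabla L(W_t)$. The cosine is singular at zero, so we control the steps by the backtracking rule of Armijo (1966). Given a learning rate $\eta_0$, the step $\alpha_t$ is the largest of $\eta_0,\eta_0/2,\eta_0/4,\dots$ for which $L(W_{t+1})$ is defined and

$$
L(W_{t+1})\le L(W_t)-\tfrac12\alpha_t\|\nabla L(W_t)\|_F^2.\tag{2}
$$

### 3.3 Supervised fine-tuning

After $T_0$ steps, the filters are split at random into two groups $\{w_{j,r}\}_{r\in[m]}$, $j=\pm1$. They initialize the network

$$
f(W,\mathbf x)=\frac1m\sum_{j=\pm1}j\sum_{r=1}^m\Big[\langle w_{j,r},\mathbf x^{(1)}\rangle_+^q+\langle w_{j,r},\mathbf x^{(2)}\rangle_+^q\Big].
$$

Let $\ell(z)=\log(1+e^{-z})$, and draw $n$ fresh labeled samples $(\mathbf x_i,y_i)$ with noise patches $\xi_i$. Gradient descent with step $\eta$ on $L_S(W)=\frac1n\sum_i\ell(y_if(W,\mathbf x_i))$ produces iterates $W^{(t)}$. The test loss is $L_{\mathcal D}(W)=\mathbb E\,\ell(yf(W,\mathbf x))$. The zero predictor has test loss $\log2$.

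## 4 Main Results

Define

$$
\rho_0=\sigma_0\sigma_p\sqrt d,\qquad \iota=\log(d/\rho_0),\qquad Q=n\,n_0^{(q-2)/2}\,\mathrm{SNR}^q.
$$

**Condition 4.1.** The dimension $d$ exceeds a sufficiently large constant, $\mathrm{SNR}\le1$, and:

1. The sample sizes satisfy $\iota^2\le n\le n_0$.
2. The width satisfies $m\ge n\iota^{20}$.
3. The dimension satisfies $d\ge m^2n_0^2\iota^{20}$.
4. The initialization satisfies $\rho_0\le1/(m\sqrt{n_0})$.
5. The fine-tuning step satisfies $0<\eta\le1/(\sigma_p^2d)$.

For any polynomially small $\rho_0$ we have $\iota=O(\log d)$. We have not optimized the powers of $\iota$.

**Theorem 4.2 (lower bound).** Assume Condition 4.1, let $\eta_0\le mn_0\sigma_0^2$, and fix any $T_0\ge0$. If $Q\le\iota^{-q}$, then with probability at least $1-1/d$,

$$
L_S(W^{(t)})\to0\qquad\text{and}\qquad\inf_{t\ge0}L_{\mathcal D}(W^{(t)})\ge\log2-\iota^{-2}.
$$

If moreover $\sqrt m\,Q\le\iota^{-q}$, then with probability at least $1/3$ the test error $\mathbb P_{\mathcal D}(yf(W^{(t)},\mathbf x)\le0)$ is at least $1/2$ for all $t$.

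**Theorem 4.3 (upper bound).** Assume Condition 4.1, and let

$$
0<\eta_0\le\frac{m\sigma_0^2}{\iota\,\mathrm{SNR}^2},\qquad T_0=\Big\lceil\frac{2m\sigma_0^2n_0^2\,\mathrm{SNR}^2}{\iota^{20}\eta_0}\Big\rceil.
$$

If $Q\ge\iota^{10q}$, then with probability at least $1-1/d$ every pre-training step has $\alpha_t=\eta_0$, and both $L_S(W^{(t)})$ and $L_{\mathcal D}(W^{(t)})$ tend to zero.

Every $\eta_0\le m\sigma_0^2/\iota$ is allowed in both theorems, so they describe the same algorithm. For comparison we recall the earlier results, which our proofs do not use.

**Theorem 4.4** (Cao et al., 2022, Theorems 4.3 and 4.4; Zhang and Cao, 2024, Theorem 4.2). Under the respective regularity conditions of those papers, gradient descent reaches an iterate with training loss at most $\epsilon$ and the following test loss.

1. Without pre-training, it is at most $6\epsilon+e^{-n^2}$ if $n\,\mathrm{SNR}^q=\tilde\Omega(1)$, and it is $\Theta(1)$ if $(n\,\mathrm{SNR}^q)^{-1}=\tilde\Omega(1)$.
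2. After inner-product SimCLR, it is at most $6\epsilon+e^{-\tilde\Omega(n^2)}$ if $n_0\mathrm{SNR}^2=\tilde\Omega(1)$ and $n=\tilde\Omega(1)$.

Omitting logarithms, the requirements compare as follows.

| Pre-training | Labels when $n_0\approx\mathrm{SNR}^{-2}$ | Unlabeled samples when $n\approx1$ |
|---|---|---|
| None | $\mathrm{SNR}^{-q}$ | not applicable |
| Inner product (sufficient) | $1$ | $\mathrm{SNR}^{-2}$ |
| Cosine (necessary and sufficient) | $\mathrm{SNR}^{-2}$ | $\mathrm{SNR}^{-2q/(q-2)}$ |

At the sample size of Zhang and Cao, cosine SimCLR needs about as many labels as it had unlabeled samples. With few labels and $q<4$, it needs more unlabeled samples than training from scratch needs labeled ones.

Their regularity conditions, like ours, ask for large $d$ and $m$, and for small initialization and learning rates. Both sets can hold at once. For example, take $q=3$, $n_0\asymp\mathrm{SNR}^{-5}$, polylogarithmic $n$ and $m$, and let $\mathrm{SNR}\to0$. Then the inner-product loss succeeds and the cosine loss fails.

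The obstruction is not specific to the loss (1). Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{\mu,\xi_v:v\in\mathcal V\}$. An objective $L(W,\phi)$, with additional parameters $\phi$, is called *normalized* if its values lie in an interval of constant length $\Delta$ and

$$
L(W,\phi)=L(W\Pi,\phi)=L(\beta W,\phi)\quad\text{for all }\beta>0.
$$

The first equality holds whenever $W$ is applied only to the pre-training patches. The loss (1) is normalized, with $\Delta=4/\tau$. It remains so with a $\mathrm{ReLU}^q$ encoder and a trainable homogeneous projection head.

**Theorem 4.5 (all normalized objectives).** Assume Condition 4.1 and $m^{(q-2)/2}Q\le\iota^{-q}$. With probability at least $1-1/d$, the first conclusion of Theorem 4.2 holds simultaneously for every $T_0$ and every run of gradient descent on a normalized objective that starts at $W_0$, is differentiable at its iterates, and uses steps $\alpha_t\le mn_0\sigma_0^2$ satisfying (2).

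At polylogarithmic width, no such objective improves on the threshold of linear cosine SimCLR by more than logarithms. A larger step does.

**Theorem 4.6 (one large step).** Assume Condition 4.1 and $n_0\mathrm{SNR}^2\ge\iota^{20}$. Put $H=\iota\,\mathrm{SNR}^{-q/(q-2)}$, and suppose that $d\ge mH^2\mathrm{SNR}^{-2}$ and $\rho_0\le1/(mH)$. Pre-train by one gradient step on (1) of size $\eta_0=2Hm\sigma_0^2\mathrm{SNR}^{-2}$, without backtracking. Then with probability at least $1-1/d$, both $L_S(W^{(t)})$ and $L_{\mathcal D}(W^{(t)})$ tend to zero.

**Remark 4.7.** As in Zhang and Cao (2024), the views are drawn once, the initialization is small, and there is no weight decay or momentum. Our lower bounds make no claim outside this setting. They do cover pre-training by gradient flow for as long as the flow exists, because Lemma 5.1 then holds with $\eta_0=0$.

## 5 Proof Sketch

We state four intermediate results and deduce the theorems from them. Their proofs are in the appendices. For the fine-tuning iterates, write

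$$
\gamma_{j,r}^{t}=j\langle w^{(t)}_{j,r},\mu\rangle,\qquad u_{j,r,i}^{t}=\langle w^{(t)}_{j,r},\xi_i\rangle,
$$

$$
\bar\gamma=\max_{j,r}|\gamma^0_{j,r}|,\qquad\gamma_*=\min_j\max_r\gamma^0_{j,r},\qquad\bar u=\max_{j,r,i}|u^0_{j,r,i}|.
$$

Let $\Lambda=n_0\mathrm{SNR}^2$. Let $G$ be the Gram matrix of all $2n_0+n$ noise patches, divided by $\sigma_p^2d$.

**A norm bound on the span of the data.** Normalized pre-training cannot move norm into this span from outside.

**Lemma 5.1.** Gradient descent on a normalized objective, with steps $\alpha_t\le\eta_0$ satisfying (2), obeys

$$
W_t(I-\Pi)=W_0(I-\Pi),\qquad\|W_t\Pi\|_F^2\le\|W_0\Pi\|_F^2+2\eta_0\Delta.
$$

This limits the signal. It also shows that the filters respond to fresh noise almost exactly as they did at initialization.

**Lemma 5.2.** Under Condition 4.1, the following hold with high probability.

(a) Each class contains at least a quarter of the labeled sample and of the unlabeled sample. Every row of $G-I$ has $\ell_1$ norm at most $\zeta:=\iota^{-9}/m$.

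(b) For every run as in Lemma 5.1 with $\eta_0\le mn_0\sigma_0^2$, and every $T_0$,

$$
\|W_{T_0}\mu\|\le C\rho_0\sqrt{m\Lambda},\qquad\bar u\le C\sqrt\iota\,\rho_0.
$$

Moreover, each $i\in[n]$ has a filter $r$ on which it leads all other samples:

$$
u^0_{y_i,r,i}\ge\max\Big\{\rho_0,\ (1+\iota^{-1})\max_{i'\ne i}|u^0_{y_i,r,i'}|\Big\}.\tag{3}
$$

**Signal amplification by cosine SimCLR.** Let $s$ be the ratio of signal to noise in an embedding. In rescaled time, $s$ starts near SNR and grows at rate $s/(1+s^2)^2$. Exponential growth therefore ends at $s\approx1$. We follow the slower phase until $s$ is within logarithmic factors of $\sqrt\Lambda$.

**Lemma 5.3.** Assume Condition 4.1 and $\Lambda\ge\iota^{20}$. Each of the following holds with high probability.

(a) With $\eta_0,T_0$ as in Theorem 4.3, no step is shortened and $\|W_{T_0}\mu\|\ge c\iota^{-5}\rho_0\sqrt{m\Lambda}$.

(b) In the setting of Theorem 4.6, $\|W_1\mu\|\asymp\rho_0\sqrt m\,H\,\mathrm{SNR}$ and $\bar u\le C\sqrt\iota\,\rho_0$.

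The loss (1), the step rule and the law of $W_0$ are invariant under left multiplication by orthogonal matrices. So for this loss and fixed $T_0$, the vector $(\gamma^0_{j,r})_{j,r}$ can be written as $\|W_{T_0}\mu\|\,g/\|g\|$ with $g\sim N(0,I_{2m})$. Consequently, with high probability,

$$
c\,m^{-1/2}\|W_{T_0}\mu\|\le\gamma_*\le\bar\gamma\le C\sqrt{\iota/m}\,\|W_{T_0}\mu\|.\tag{4}
$$

**Fine-tuning for an unlimited time.** The last ingredient is deterministic.

**Theorem 5.4.** Assume Condition 4.1, the conclusions of Lemma 5.2(a), and $\bar\gamma,\bar u\le\iota^{-2}$.

(a) Suppose that (3) holds and $\vartheta:=n\,\mathrm{SNR}^2(\bar\gamma/\rho_0)^{q-2}\le\iota^{-1}$. Then $L_S(W^{(t)})\to0$, and for all $t,j,r$,

$$
|\gamma^t_{j,r}-\gamma^0_{j,r}|\le C\vartheta|\gamma^0_{j,r}|,\qquad L_{\mathcal D}(W^{(t)})\ge\log2-\iota^{-2}.
$$

(b) Suppose that $\gamma_*>0$ and $n\,\mathrm{SNR}^2\gamma_*^{q-2}\ge\iota\,\bar u^{q-2}$. Then $L_S(W^{(t)})\to0$ and $L_{\mathcal D}(W^{(t)})\to0$.

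We will use the decomposition

$$
yf(W,\mathbf x)=S_y+yF(\xi),\qquad S_y=\frac1m\sum_r\big[(\gamma_{y,r})_+^q-(-\gamma_{-y,r})_+^q\big],\tag{5}
$$

where $F(\xi)=\frac1m\sum_{j,r}j\langle w_{j,r},\xi\rangle_+^q$.

**Completing the proofs.** In all four new theorems of Section 4, Lemma 5.2(b) or 5.3(b) gives $\bar\gamma\le C/\sqrt m$ and $\bar u\le C\sqrt\iota/m$. Both are at most $\iota^{-2}$. Note also that $Q=n\,\mathrm{SNR}^2\Lambda^{(q-2)/2}$.

*Theorem 4.2.* Lemma 5.2(b) and (4) give $\bar\gamma\le C\rho_0\sqrt{\iota\Lambda}$. Hence $\vartheta\le C\iota^{(q-2)/2}Q\le\iota^{-1}$, and Theorem 5.4(a) applies.

Under the stronger hypothesis, $\vartheta\le1/(\iota\sqrt m)$. We have $S_1+S_{-1}=\frac1m\sum_{j,r}\mathrm{sgn}(\gamma_{j,r})|\gamma_{j,r}|^q$. By Theorem 5.4(a), this is nonpositive at all times provided that

$$
\sum_{j,r}\mathrm{sgn}(g_{j,r})|g_{j,r}|^q\le-\frac C{\iota\sqrt m}\sum_{j,r}|g_{j,r}|^q.
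$$

The probability of this event tends to $1/2$ as $d\to\infty$, by the central limit theorem and the law of large numbers. When $S_1+S_{-1}\le0$, for every $\xi$ at least one of the margins $S_1+F(\xi)$ and $S_{-1}-F(\xi)$ is nonpositive. The test error is then at least $1/2$.

*Theorem 4.5.* Use $\bar\gamma\le\|W_{T_0}\mu\|$ in place of (4). This gives $\vartheta\le Cm^{(q-2)/2}Q\le\iota^{-1}$ on the single event of Lemma 5.2.

*Theorem 4.3.* Since $n\le n_0$, we have $\Lambda\ge Q^{2/q}\ge\iota^{20}$. In particular $\eta_0\le mn_0\sigma_0^2$. Lemmas 5.2(b) and 5.3(a), with (4), give $\gamma_*/\bar u\ge\iota^{-6}\sqrt\Lambda$. Thus $n\,\mathrm{SNR}^2(\gamma_*/\bar u)^{q-2}\ge\iota^{-6(q-2)}Q\ge\iota$, and Theorem 5.4(b) applies.

*Theorem 4.6.* Lemma 5.3(b) and (4) give $\gamma_*/\bar u\ge\mathrm{SNR}^{-2/(q-2)}$. Theorem 5.4(b) applies because $n\ge\iota$. ∎

## 6 Conclusion

In this model, normalizing the embeddings limits small-step pre-training to an amplification of order $\sqrt{n_0}$, and cosine SimCLR reaches that limit up to logarithms. The resulting label complexity is $\tilde\Theta(1+\mathrm{SNR}^{-q}n_0^{-(q-2)/2})$ whenever $n_0\mathrm{SNR}^2=\tilde\Omega(1)$. Weight decay raises the effective step size, and resampled augmentations enlarge the span of the data. How much of the gap they recover remains open.

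## Appendix A. Proofs for SimCLR pre-training

### A.1 Proof of Lemma 5.1

The two invariances give $\nabla_WL=(\nabla_WL)\Pi$ and $\langle\nabla_WL,W\rangle=0$. The first identity proves the first claim. Together they give $\langle\nabla_WL,W\Pi\rangle=0$. Writing $L_t$ for the loss at step $t$ and using (2),

$$
\|W_{t+1}\Pi\|_F^2-\|W_t\Pi\|_F^2=\alpha_t^2\|\nabla_WL\|_F^2\le2\eta_0(L_t-L_{t+1}).
$$

Summing over $t$ proves the second claim. ∎

### A.2 Proof of Lemma 5.2

The class sizes follow from Hoeffding's inequality. By Bernstein's inequality, all entries of $G-I$ are $O(\sqrt{\iota/d})$ with high probability. Its absolute row sums are then at most $Cn_0\sqrt{\iota/d}\le\zeta$. This proves (a).

The projection $\Pi$ has rank at most $2n_0+1$ and is independent of $W_0$ and of the labeled noise. Chi-square tail bounds give $\|W_0\Pi\|_F^2\le Cmn_0\sigma_0^2$ and $\|\Pi\xi_i\|^2\le Cn_0\sigma_p^2$ for all $i$. By Lemma 5.1, $\|W_{T_0}\Pi\|_F\le C\sigma_0\sqrt{mn_0}$. Since $\sigma_0\|\mu\|=\rho_0\mathrm{SNR}$, this gives the bound on $\|W_{T_0}\mu\|$. It also gives

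$$
\|(W_{T_0}-W_0)\xi_i\|\le C\sigma_0\sigma_pn_0\sqrt m\le\iota^{-9}\rho_0.
$$

Condition on the data and the split of the filters, and let $G_S$ be the labeled block of $G$. The inner products of row $(j,r)$ of $W_0$ with $\xi_1,\dots,\xi_n$ form the vector $\rho_0G_S^{1/2}g'_{j,r}$, where the $g'_{j,r}$ are independent $N(0,I_n)$. Each coordinate of $(G_S^{1/2}-I)g'_{j,r}$ has standard deviation at most $\zeta$. Hence, with high probability and uniformly over runs,

$$
u^0_{j,r,i}=\rho_0\big(g'_{j,r,i}+O(\iota^{-9})\big).
$$

This bounds $\bar u$.

For a standard Gaussian $Z$, choose $\theta$ with $\mathbb P(|Z|>\theta)=1/n$. Then $2\le\theta\le C\sqrt\iota$. Since $\mathbb P(Z>x)\asymp e^{-x^2/2}/x$ for $x\ge1$, we have $\mathbb P(Z>(1+2/\iota)\theta)\ge c/n$. For fixed $i$, each $r$ therefore satisfies

$$
g'_{y_i,r,i}>(1+2/\iota)\theta,\qquad\max_{i'\ne i}|g'_{y_i,r,i'}|\le\theta
$$

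with probability at least $c/n$, independently over $r$. Such a filter satisfies (3). The probability that some $i$ has no such filter is at most $ne^{-cm/n}\le d^{-2}$. ∎

### A.3 Proof of Lemma 5.3

We work on the event of Lemma 5.2(a). Put

$$
a=\frac{W\mu}{\sqrt{2m}\,\rho_0},\qquad b_v=\frac{W\xi_v}{\sqrt{2m}\,\rho_0},\qquad h=\frac{\eta_0\mathrm{SNR}^2}{2m\sigma_0^2}.
$$

Write $s=\|a\|$, $\hat a=a/s$, $R=\sqrt{1+s^2}$ and $\|b\|_\infty=\max_v\|b_v\|$. The embedding of $v$ is proportional to $y_va+b_v$, so $L(W)=\mathcal L(a,b)$ for a function satisfying $\nabla_a\mathcal L=\sum_vy_v\nabla_{b_v}\mathcal L$. Because the noise is orthogonal to $\mu$, a step of size $\eta_0$ reads

$$
a^+=a-h\nabla_a\mathcal L,\qquad b_v^+=b_v-\frac h{\mathrm{SNR}^2}\sum_{v'\in\mathcal V}G_{vv'}\nabla_{b_{v'}}\mathcal L.\tag{6}
$$

Let $\pi_{vv'}$ be the softmax weight of the negative $v'$ in the $v$-th term of (1). Cosines are bounded, so $\pi_{vv'}\asymp1/n_0$. For $v\in\mathcal A$ and its negatives $v'$, set

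$$
\omega_{vv'}=\frac{\pi_{vv'}}{\tau|\mathcal A|},\qquad\omega_{v\tilde v}=-\sum_{v'\in\mathcal A\setminus\{v,\tilde v\}}\omega_{vv'}.
$$

All other $\omega_{vv'}$ are zero. For the derivative $\partial$ in any fixed direction, the chain rule gives

$$
\partial\mathcal L=\sum\omega_{vv'}\partial c_{vv'},\qquad\partial^2\mathcal L=\sum\omega_{vv'}\partial^2c_{vv'}+O\Big(\sum|\omega_{vv'}|(\partial c_{vv'})^2\Big).\tag{7}
$$

The weights satisfy

$$
\max_v\sum_{v'}(|\omega_{vv'}|+|\omega_{v'v}|)\le\frac C{n_0},\qquad\kappa:=-\sum\omega_{vv'}y_vy_{v'}\in[c,C].\tag{8}
$$

Indeed, $\kappa$ is the sum of $\omega_{vv'}(1-y_vy_{v'})$ over negative pairs, and each $v\in\mathcal A$ has at least $n_0/4$ negatives in the other class.

We need three lemmas. Let $\mathcal O$ be the set where $\|y_va+b_v\|\ge1/4$ for all $v$.

**Lemma A.1.** On $\mathcal O$, for a direction $(\dot a,\dot b)$ with $D=\|\dot a\|+\|\dot b\|_\infty$,

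$$
|\partial^2\mathcal L|\le C\Big(\|\dot a\|^2+\frac1{n_0}\sum_v\|\dot b_v\|^2\Big),\qquad|\partial^3\mathcal L|\le CD^3,\qquad\|\partial\nabla_{b_v}\mathcal L\|\le\frac{CD}{n_0}.
$$

*Proof.* On $\mathcal O$, the first three derivatives of $c_{vv'}$ in $(a,b_v,b_{v'})$ are bounded. The first claim follows from (7) and (8). Differentiating the softmax gives $|\partial^k\omega_{vv'}|\le C|\omega_{vv'}|D^k$ for $k=1,2$. The other claims follow by differentiating the first formula of (7) and using (8). ∎

Set $\varepsilon=\iota^{-8}$. Call $(a,b)$ *regular* if, for all $v,v'$,

$$
|\langle b_v,b_{v'}\rangle-\mathbf 1\{v=v'\}|\le\varepsilon,\qquad|\langle a,b_v\rangle|\le s/2.
$$

At a regular point, $R^2/3\le\|y_va+b_v\|^2\le2R^2$. The Gram matrix of the $b_v$ has norm at most $1+2n_0\varepsilon\le3n_0\varepsilon$. Hence, for any unit vector $e$ and any scalars $|\beta_v|\le C/n_0$,

$$
\frac1{n_0}\sum_v\langle e,b_v\rangle^2\le3\varepsilon,\qquad\Big\|\sum_v\beta_vb_v\Big\|\le C\sqrt\varepsilon.\tag{9}
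$$

**Lemma A.2.** At a regular point, the following hold.

1. $\|\nabla_{b_v}\mathcal L\|\le C/(n_0R^2)$ for every $v$.
2. $-\nabla_a\mathcal L=2\kappa a/R^4+O(\sqrt\varepsilon/R^3)$.
3. If $s\le1/4$, then $-\nabla_a\mathcal L(a,b)=-\nabla_a\mathcal L(0,b)+2\kappa'a+O((\varepsilon+s)s)$, where $\kappa'$ is the value of $\kappa$ at $(0,b)$.

*Proof.* Fix $v\ne v'$, and put $p=y_vb_v$ and $p'=y_{v'}b_{v'}$. Write $a+p=\nu e$ and $a+p'=\nu'e'$ with unit vectors $e,e'$ and $\nu,\nu'\asymp R$. Then $c_{vv'}=y_vy_{v'}\psi$, where $\psi=\langle e,e'\rangle$.

Let $\theta=\varepsilon+|\langle\hat a,p\rangle|+|\langle\hat a,p'\rangle|=O(1)$, taking $\hat a$ to be any unit vector if $a=0$. We have $\nu^2-R^2=O(\theta R)$, so $\nu=R+O(\theta)$, and likewise for $\nu'$. Therefore

$$
1-\psi=\frac{\|p-p'\|^2-(\nu-\nu')^2}{2\nu\nu'}=\frac{1+O(\theta)}{R^2}.
$$

In particular $\|\nabla_{b_v}c_{vv'}\|=\sqrt{1-\psi^2}/\nu\le C/R^2$. With (8), this proves the first claim.

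Next, $\|e-e'\|=\sqrt{2(1-\psi)}\le C/R$, so

$$
\nabla_a\psi=(1-\psi)\Big(\frac e\nu+\frac{e'}{\nu'}\Big)+(e'-e)\Big(\frac1\nu-\frac1{\nu'}\Big)=\frac{2a+p+p'}{R^4}+O\Big(\frac\theta{R^3}\Big).
$$

Multiply by $\omega_{vv'}y_vy_{v'}$ and sum. The terms in $a$ give $-2\kappa a/R^4$. By (8) and (9), the terms in $p,p'$ give $O(\sqrt\varepsilon/R^4)$. By the same bounds and Cauchy–Schwarz, the errors give $O(\sqrt\varepsilon/R^3)$. This proves the second claim.

For the third, take any unit vector $z$, and let $t_1=\langle z,p\rangle$ and $t_2=\langle z,p'\rangle$. Along $a=xz$,

$$
\psi(x)=\frac{x^2+(t_1+t_2)x+\langle p,p'\rangle}{\sqrt{(x^2+2t_1x+\|p\|^2)(x^2+2t_2x+\|p'\|^2)}}.
$$

Thus $\psi'(0)=O(|t_1|+|t_2|)$ and $\psi''(0)=2+O(\varepsilon+t_1^2+t_2^2)$. By (7)–(9), $z^\top\nabla_a^2\mathcal L(0,b)z=-2\kappa'+O(\varepsilon)$. Since $z$ was arbitrary, $\|\nabla_a^2\mathcal L(0,b)+2\kappa'I\|\le C\varepsilon$. Taylor's theorem and the third-derivative bound of Lemma A.1 finish the proof. ∎

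Gaussian concentration gives, with high probability, $s_0\in[\mathrm{SNR}/2,2\,\mathrm{SNR}]$ and

$$
|\langle b_{0,v},b_{0,v'}\rangle-\mathbf 1\{v=v'\}|+|\langle\hat a_0,b_{0,v}\rangle|\le C\sqrt{\iota/m}+\zeta\le\iota^{-10}\tag{10}
$$

for all $v,v'$. Because $s_0$ can be very small, we need an accurate bound on $\nabla_a\mathcal L(0,b)$. Let $b^*_t$ start at $b_0$ and follow the second equation of (6) with $a$ held at zero.

**Lemma A.3.** With high probability, for all $0\le t\le\iota^2/h$,

$$
\|b_t^*-b_0\|_\infty\le\iota^{-10},\qquad\|\nabla_a\mathcal L(0,b_t^*)\|\le\iota^{-9}\,\mathrm{SNR}.
$$

*Proof.* While $(0,b^*_t)$ is regular, each step has $\|\cdot\|_\infty$-length at most $Ch/\Lambda$ by Lemma A.2. By (10) and induction it stays regular, and its total length is at most $C\iota^2/\Lambda\le\iota^{-10}$.

The function $\mathcal L(0,\cdot)$ does not involve the labels. Neither the trajectory nor the bound just proved depends on them. Condition only on $W_0$ and the noise. For fixed $t$, the vector

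$$
\nabla_a\mathcal L(0,b^*_t)=\sum_vy_v\nabla_{b_v}\mathcal L(0,b^*_t)
$$

is a sum of $n_0$ fixed vectors of norm $O(1/n_0)$ with independent signs. Its expected norm is $O(n_0^{-1/2})$. By the bounded differences inequality, its norm is at most $C\sqrt{\iota/n_0}$ with probability $1-d^{-4}$.

The trajectory has length at most one, so at most $n_0+1$ of its points form a $1/n_0$-net of it. Take a union bound over these points and extend to the rest by Lemma A.1. Finally, $C\sqrt{\iota/n_0}=C\,\mathrm{SNR}\sqrt{\iota/\Lambda}\le\iota^{-9}\mathrm{SNR}$. ∎

*Proof of Lemma 5.3(a).* Let $X=\iota^{-5}\sqrt\Lambda\ge\iota^5$. Then $h\le1/\iota$ and $T_0=\lceil X^4/h\rceil$. We first analyze the iteration (6), and afterwards check that it satisfies (2).

We claim that for every $t\le T_0$, the point $(a_t,b_t)$ is regular and

$$
-\nabla_a\mathcal L(a_t,b_t)=R_t^{-4}(2\kappa_ta_t+E_t),\qquad\kappa_t\in[c,C],\quad\|E_t\|\le C\iota^{-2}s_t.\tag{11}
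$$

Suppose that the claim holds at all times $k<t$. Then $s_{k+1}/s_k=1+\Theta(h/R_k^4)$. So $s$ increases, and $\log s+s^4$ increases by $\Theta(h)$ at each step. It follows that $s_t\le CX$ and

$$
\sum_{k<t}\frac h{R_k^4}\le C\log\frac{s_t}{s_0}\le C\iota,\qquad\sum_{k<t}\frac h{R_k^2}\le C(\iota+s_t^2)\le CX^2.
$$

By (11), step $k$ changes $\hat a$ by $O(\iota^{-2}h/R_k^4)$. By (6) and Lemma A.2, it changes each $b_v$ by $O(h/(\Lambda R_k^2))$. Hence

$$
\|\hat a_t-\hat a_0\|\le C/\iota,\qquad\|b_t-b_0\|_\infty\le CX^2/\Lambda=C\iota^{-10}.
$$

Together with (10), this shows that $(a_t,b_t)$ is regular.

If $s_t\ge\iota^{-2}$, then $\sqrt\varepsilon R_t\le2\iota^{-2}s_t$, and part 2 of Lemma A.2 gives (11).

Suppose instead that $s_t<\iota^{-2}$. Then all earlier $R_k$ are at most 2, so $ht\le C\iota$ and Lemma A.3 applies. Put $D_k=\|b_k-b_k^*\|_\infty$. The segment from $(a_k,b_k)$ to $(0,b_k^*)$ lies in $\mathcal O$, so (6) and Lemma A.1 give

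$$
D_0=0,\qquad D_{k+1}\le D_k+\frac{Ch}\Lambda(D_k+s_k).
$$

Since $hs_k\le C(s_{k+1}-s_k)$ and $ht/\Lambda\le1$, we obtain $D_t\le Cs_t/\Lambda$. Therefore

$$
\|\nabla_a\mathcal L(0,b_t)\|\le\iota^{-9}\mathrm{SNR}+CD_t\le C\iota^{-9}s_t.
$$

Part 3 of Lemma A.2 now gives (11). This proves the claim.

At time $T_0$ we have $\log s_{T_0}+s_{T_0}^4\ge cX^4-\iota$. Hence $s_{T_0}\ge cX$, which is the required bound on $\|W_{T_0}\mu\|$.

It remains to check (2). A step moves $a$ and each $b_v$ by $O(h)$ from a regular point, so the whole segment lies in $\mathcal O$. In the direction $\dot W=-\eta_0\nabla L$, Lemma A.1 and $\|G\|\le2$ bound the second derivative along the segment by

$$
\frac{C(\|\mu\|^2+\sigma_p^2d/n_0)}{m\rho_0^2}\|\dot W\|_F^2\le Ch\,\eta_0\|\nabla L\|_F^2.
$$

Since $Ch\le1$, Taylor's theorem gives (2) with $\alpha_t=\eta_0$. ∎

*Proof of Lemma 5.3(b).* Here $h=H\ge1$. The estimate (11) at $t=0$ does not involve $h$, and $R_0\le\sqrt5$. So $s_1\asymp H\,\mathrm{SNR}$, which is the first claim.

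The part of $W_1-W_0$ acting on $\mu^\perp$ is $-\eta_0(\sqrt{2m}\rho_0)^{-1}\sum_v(\nabla_{b_v}\mathcal L)\xi_v^\top$. By Lemma A.2 and $\|G\|\le2$, its Frobenius norm is at most

$$
\frac{C\eta_0}{\sigma_0\sqrt{mn_0}}\le\frac{CH\sqrt m\,\sigma_0}{\mathrm{SNR}\sqrt\Lambda}\le C\sigma_0\sqrt d.
$$

With high probability the rows of $W_0$ also have norm $O(\sigma_0\sqrt d)$. The labeled noise is independent of $W_1$ and orthogonal to $\mu$, so a Gaussian tail bound gives $\bar u\le C\sqrt\iota\,\rho_0$. ∎

## Appendix B. Proofs for supervised fine-tuning

Let $M_i^t=y_if(W^{(t)},\mathbf x_i)$, and define

$$
\lambda=\frac{\eta q\sigma_p^2d}{nm}\le\frac q{nm},\qquad\lambda_i^t=\frac\lambda{1+e^{M_i^t}},\qquad\rho^t_{j,r,i}=\sum_{k<t}\lambda_i^k(u^k_{j,r,i})_+^{q-1}.
$$

The gradient descent update gives

$$
\gamma^{t+1}_{j,r}=\gamma^t_{j,r}+\mathrm{SNR}^2\sum_i\lambda_i^t(jy_i\gamma^t_{j,r})_+^{q-1}\tag{12}
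$$

and $u^t_{j,r,i}=u^0_{j,r,i}+\sum_{i'}G_{ii'}jy_{i'}\rho^t_{j,r,i'}$. In particular,

$$
|u^t_{j,r,i}-u^0_{j,r,i}-jy_i\rho^t_{j,r,i}|\le\zeta\max_{i'}\rho^t_{j,r,i'}.\tag{13}
$$

**Lemma B.1.** Let $x_0>0$ and $\beta_t\ge0$, and suppose that $x_t+\beta_tx_t^{q-1}\le x_{t+1}\le2x_t$ for $t<T$. Then $\sum_{t<T}\beta_t\le Cx_0^{2-q}$.

*Proof.* We have $\beta_t\le(x_{t+1}-x_t)/x_t^{q-1}\le2^{q-1}\int_{x_t}^{x_{t+1}}x^{1-q}\,dx$. Sum over $t$. ∎

### B.1 Proof of Theorem 5.4(a)

The aim is to bound $\sum_t\lambda_i^t$ for every $i$. The difficulty is that the error in (13) can be much larger than $\rho_0$ once other samples have been memorized. The leading filter (3) handles this early in training. A bound on ratios between samples handles it afterwards.

Put $\delta=1/\iota$ and $K=m^{1/q}\iota^3$, and define the nondecreasing sequences

$$
P_i^t=\max_r\big(u^0_{y_i,r,i}+\rho^t_{y_i,r,i}\big),\qquad\bar P_i^t=\max\{P_i^t,\delta\}.
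$$

For a constant $C_1$ chosen below, we prove by induction that, for all $t$:

- (I1) $\sum_{k<t}\lambda_i^k\le C_1\rho_0^{2-q}$ for every $i$.
- (I2) $\max_{j,r,i}\rho^t_{j,r,i}\le3\max_i\bar P_i^t$.
- (I3) $\max_i\bar P_i^t\le K\min_i\bar P_i^t$.

These hold at $t=0$, where every $\bar P_i$ equals $\delta$.

**Consequences of the hypotheses.** By (I1), (12) and induction on $k\le t$,

$$
|\gamma^k_{j,r}-\gamma^0_{j,r}|\le2^{q-1}C_1\vartheta|\gamma^0_{j,r}|\le|\gamma^0_{j,r}|.\tag{14}
$$

Thus $|S_{\pm1}|\le(2\bar\gamma)^q\le\delta^2$ at time $t$.

By (I2) and (I3), the error in (13) is at most $3\zeta K\bar P_i\le\delta^5m^{-1/q}\bar P_i$. This has three consequences:

- Every $u_{j,r,i}$ is at most $2\bar P_i$.
- Every $u_{-y_i,r,i}$ is at most $\delta^2+\delta^5m^{-1/q}\bar P_i$.
- If $P_i\ge\delta$, the filter attaining $P_i$ has $u_{y_i,r,i}\ge P_i/2$.

Substituting in (5) gives

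$$
c\bar P_i^q/m-3\delta^2\le M_i\le(2\bar P_i)^q+\delta^2.\tag{15}
$$

The next increment of any $\rho_{j,r,i}$ is therefore at most

$$
C\lambda\bar P_i^{q-1}e^{-c\bar P_i^q/m}\le C\lambda m^{(q-2)/q}\bar P_i\le\bar P_i.\tag{16}
$$

In particular, $\bar P_i$ at most doubles in one step.

If $j=y_i$, then $\rho^t_{j,r,i}\le P_i+\bar u\le2\bar P_i$. If $j=-y_i$, the coefficient changes only when $u^t_{j,r,i}>0$, and then (13) again gives $\rho^t_{j,r,i}\le2\bar P_i$. With (16), this proves (I2) at time $t+1$. It remains to propagate (I1) and (I3).

**First stage.** Let $T_1=\lceil C_2\rho_0^{2-q}/\lambda\rceil$, with $C_2$ a large constant. For $t\le T_1$, (I1) holds as soon as $C_1\ge C_2+1$.

Let $B=m^{1/q}\iota$. A step starting from $\bar P_i\le B$ ends at most at $2B$. By (16), the steps before $T_1$ that start in $[B,3B]$ add in total at most

$$
CT_1\lambda B^{q-1}e^{-c\iota^q}\le e^{C\iota-c\iota^q}\le1.
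$$

So $\delta\le\bar P_i\le3B$ throughout this stage. This gives (I3) for $t\le T_1$.

We next show that $P_i^{T_1}\ge\delta$ for every $i$. Suppose that this fails for some $i$. Then throughout the stage, (15) gives $M_i\le5\delta^2$ and $M_{i'}\ge-3\delta^2$ for all $i'$. Hence

$$
\lambda_i^t\ge\lambda/3,\qquad\lambda_{i'}^t\le(1+C\delta^2)\lambda_i^t.
$$

Take the filter $r$ of (3), and put $Z_{i'}^t=|u^0_{y_i,r,i'}|+\rho^t_{y_i,r,i'}$. We claim that $Z^t_{i'}\le Z^t_i/(1+\delta)$ for all $i'\ne i$ and $t\le T_1$. This holds initially. If it holds at time $t$, then (13) gives

$$
|u^t_{y_i,r,i}-Z_i^t|\le\zeta Z_i^t,\qquad u^t_{y_i,r,i'}\le\big((1+\delta)^{-1}+\zeta\big)Z_i^t.
$$

Since $\zeta\le\delta^2$, the increment of $Z_{i'}$ divided by that of $Z_i$ is at most

$$
(1+C\delta^2)(1+\delta)^{-(q-1)}\le(1+\delta)^{-1},
$$

where we used $q>2$. This proves the claim.

It follows that $Z_i^t+c\lambda(Z_i^t)^{q-1}\le Z_i^{t+1}\le2Z_i^t$, the upper bound because $Z_i^t\le P_i^t<\delta$. As $Z_i^0\ge\rho_0$, Lemma B.1 gives $\lambda T_1\le C\rho_0^{2-q}$, with $C$ independent of $C_2$. This is a contradiction when $C_2$ is large.

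**Second stage.** For $t\ge T_1$ we have $\bar P_i=P_i$, and the induction hypotheses give

$$
P_i^t+\lambda_i^t(P_i^t/2)^{q-1}\le P_i^{t+1}\le2P_i^t.
$$

By Lemma B.1, $\sum_{k=T_1}^t\lambda_i^k\le C\delta^{2-q}\le C\rho_0^{2-q}$. This proves (I1) at time $t+1$ with $C_1=C_2+1+C$.

For (I3), fix $i$ and $i'$. If $P_i\le KP_{i'}/2$, then $P_i\le KP_{i'}$ still holds after the step. Otherwise $KP_{i'}/2<P_i\le KP_{i'}$, and (15) and (16) give

$$
\frac{P_i^{t+1}-P_i^t}{P_{i'}^{t+1}-P_{i'}^t}\le CK^{q-1}\exp\Big(-\big(cK^q/m-2^q\big)P_{i'}^q\Big)\le CK^{q-1}e^{-c\iota^{2q}}\le1.
$$

Here we used $K^q/m=\iota^{3q}$ and $P_{i'}\ge\delta$. So (I3) is preserved in this case too, and the induction is complete.

**Training and test loss.** By (I1), $\lambda_i^t\to0$. Hence $M_i^t\to\infty$ and $L_S(W^{(t)})\to0$. The bound on the signal coefficients is (14). Finally, (5) and the convexity of $\ell$ give, at every time,

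$$
L_{\mathcal D}=\tfrac12\mathbb E\big[\ell(S_1+F(\xi))+\ell(S_{-1}-F(\xi))\big]\ge\ell\Big(\frac{S_1+S_{-1}}2\Big)\ge\log2-\delta^2.\qquad∎
$$

### B.2 Proof of Theorem 5.4(b)

We show by induction that $|u^t_{j,r,i}|\le2\bar u$ for all $t,j,r,i$. Suppose that this holds up to time $t$. Then $|M_i-S_{y_i}|\le1$, so the values $\lambda_i$ within one class differ by a factor of at most $e^2$.

Fix a class $j$, and a filter $r$ for which $\gamma^k:=\gamma^k_{j,r}$ satisfies $\gamma^0\ge\gamma_*$. By (12),

$$
\gamma^{k+1}=\gamma^k+\beta_k(\gamma^k)^{q-1},\qquad\beta_k=\mathrm{SNR}^2\sum_{i:y_i=j}\lambda_i^k.
$$

All signal coefficients are nondecreasing, so they stay above $-1$. Thus $M_i^k\ge(\gamma^k)^q/m-2$ when $y_i=j$, and

$$
\beta_k(\gamma^k)^{q-2}\le\frac Cm(\gamma^k)^{q-2}e^{-(\gamma^k)^q/m}\le Cm^{-2/q}\le1.
$$

Lemma B.1 gives $\sum_{k\le t}\beta_k\le C\gamma_*^{2-q}$. Each class has at least $n/4$ samples, so for every $i$,

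$$
\sum_{k\le t}\lambda_i^k\le\frac{C\gamma_*^{2-q}}{n\,\mathrm{SNR}^2}.\tag{17}
$$

Multiplying by $(2\bar u)^{q-1}$ and using the hypothesis of the theorem, we find that every $\rho^{t+1}_{j,r,i}$ is at most $C\bar u/\iota$. By (13), this closes the induction.

Since (17) holds for all $t$, we have $M_i^t\to\infty$. Hence $L_S(W^{(t)})\to0$ and $S_{\pm1}\to\infty$.

The component of $w^{(t)}_{j,r}-w^{(0)}_{j,r}$ orthogonal to $\mu$ is $\sum_ijy_i\rho^t_{j,r,i}\xi_i/(\sigma_p^2d)$, which is bounded uniformly in $t$. Given the training data, there is therefore a finite $A$ such that $|F(\xi)|\le A\|\xi\|^q$ at all times. The test loss integrand $\ell(S_y+yF(\xi))$ tends to zero pointwise and is at most $2+A\|\xi\|^q$. Dominated convergence gives $L_{\mathcal D}(W^{(t)})\to0$. ∎

## References

- Allen-Zhu, Z. and Li, Y. (2020). Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.
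- Armijo, L. (1966). Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics* 16, 1–3.
- Arora, S., Li, Z. and Lyu, K. (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.
- Ba, J., Erdogdu, M. A., Suzuki, T., Wang, Z., Wu, D. and Yang, G. (2022). High-dimensional asymptotics of feature learning: how one gradient step improves the representation. *NeurIPS*.
- Bansal, P., Kavis, A. and Sanghavi, S. (2024). Understanding self-supervised learning via Gaussian mixture models. arXiv:2411.03517.
- Bao, H. (2023). Feature normalization prevents collapse of non-contrastive learning dynamics. arXiv:2309.16109.
- Calder, J. and Lee, W. (2025). Dynamics over landscape: the emergence of linear separability via spectral alignment in contrastive learning. arXiv:2503.10812.
- Cao, Y., Chen, Z., Belkin, M. and Gu, Q. (2022). Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526.
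- Chen, T., Kornblith, S., Norouzi, M. and Hinton, G. (2020). A simple framework for contrastive learning of visual representations. *ICML*.
- Chen, Y., Chi, Y., Fan, J. and Ma, C. (2019). Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Mathematical Programming* 176, 5–37.
- Draganov, A., Vadgama, S. and Bekkers, E. J. (2024). The hidden pitfalls of the cosine similarity loss. arXiv:2406.16468.
- Ji, W., Deng, Z., Nakada, R., Zou, J. and Zhang, L. (2021). The power of contrast for feature learning: a theoretical analysis. arXiv:2110.02473.
- Kou, Y., Chen, Z., Chen, Y. and Gu, Q. (2023). Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145.
- Tian, Y. (2022). Understanding deep contrastive learning via coordinate-wise optimization. arXiv:2201.12680.
- Tinati, M. and Tu, S. (2026). On the asymptotics of self-supervised pre-training: two-stage M-estimation and representation symmetry. arXiv:2603.27631.
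- Wen, Z. and Li, Y. (2021). Toward understanding the feature learning process of self-supervised contrastive learning. arXiv:2105.15134.
- Zhang, H. and Cao, Y. (2024). Understanding the benefits of SimCLR pre-training in two-layer convolutional neural networks. arXiv:2409.18685.
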